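# Sharp label complexity of unbiased linear regression via over-parameterized surrogate design

Claude

*Autonomous unpublished manuscript*

## Abstract

In active linear regression the data matrix is known, the responses are arbitrary, and we may read only $n$ of them. For $d$ features, volume sampling gives an unbiased estimate of the least squares solution from $n=d$ responses, with expected loss at most $d+1$ times the optimum. How far this factor can be reduced with more responses has been an open problem. We show that for every $n\ge d$ there is an exactly unbiased estimator with expected loss at most $1+\frac{d}{n-d+1}$ times the optimum. A $(1+\epsilon)$-approximation therefore needs at most $d-1+\lceil d/\epsilon\rceil$ responses. This count is asymptotically optimal, including its leading constant, even among biased and adaptive methods. The upper bound extends to ridge regression and to random designs. The proof over-parameterizes the model, draws a determinantal sample, and inverts the implicit regularization of the minimum norm interpolant.

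## 1 Introduction

In many regression tasks the inputs are plentiful, while each response requires a costly measurement. Classical experimental design explains how to choose the measurements when the responses follow a linear model with independent noise. Less is known when the model may be misspecified in an arbitrary way, because the residual can then be concentrated wherever the design is most sensitive to it.

Consider a full column rank $N\times d$ matrix $\mathbf X$ and an unknown vector $\mathbf y\in\mathbb R^N$. Let $L(\mathbf w)=\|\mathbf X\mathbf w-\mathbf y\|^2$, with minimizer $\mathbf w^*=\mathbf X^\dagger\mathbf y$. We want to read $n$ entries of $\mathbf y$ and return a random vector $\widehat{\mathbf w}$ such that, for every $\mathbf y$,
$$
\mathbb E[\widehat{\mathbf w}]=\mathbf w^*\qquad\text{and}\qquad \mathbb E[L(\widehat{\mathbf w})]\le(1+\epsilon)L(\mathbf w^*).
$$
Dereziński and Warmuth (2017) achieved this with $O(d^2/\epsilon)$ responses and raised the question of how many are needed. Dereziński, Warmuth and Hsu (2018, 2022) showed that enlarging an ordinary volume sample does not give $O(d/\epsilon)$. With a rescaled design they obtained $O(d\log d+d/\epsilon)$, leaving the optimal sample size open. If bias is allowed, the order $d/\epsilon$ is known for small $\epsilon$ (Chen and Price, 2019). To our knowledge, neither the leading constant nor the correct order at $n=(1+\delta)d$ for small $\delta$ was known, with or without bias.

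We determine both, using an idea from the study of double descent. Dereziński, Liang and Mahoney (2019) analyzed the minimum norm estimator in an *over-parameterized* model by replacing the i.i.d. sample with a determinantal *surrogate design*. Under that design the mean of the estimator is an explicit shrinkage of the target, and its error has a closed form.

Our problem has $n\ge d$, so it is not over-parameterized. We make it so by introducing $N$ artificial features. Since the resulting shrinkage is known exactly, it can be undone. Since the artificial features are ours to choose, they can be matched to any prior on the responses. Convex duality then gives a guarantee for all responses at once.

### 1.1 Main results: unbiased estimation and its optimality

For $\lambda\ge0$, let $L_\lambda(\mathbf w)=\|\mathbf X\mathbf w-\mathbf y\|^2+\lambda\|\mathbf w\|^2$. We assume that $\mathbf G=\mathbf X^\top\mathbf X+\lambda\mathbf I$ is invertible and write $\mathbf w^*$ for the minimizer of $L_\lambda$. The effective dimension is $d_\lambda=\mathrm{tr}(\mathbf X\mathbf G^{-1}\mathbf X^\top)$. For $\lambda=0$ it equals the number of columns.

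**Theorem 1 (Unbiased regression from $n$ responses).** *Let $n\ge d\ge1$ be integers with $d\ge d_\lambda$. There is a random set $S$ of at most $n$ rows, together with a random linear map $\mathbf y_S\mapsto\widehat{\mathbf w}$, whose joint distribution does not depend on $\mathbf y$, such that for every $\mathbf y\in\mathbb R^N$,*
$$
\mathbb E[\widehat{\mathbf w}]=\mathbf w^*\qquad\text{and}\qquad
\mathbb E[L_\lambda(\widehat{\mathbf w})]\le\Big(1+\frac{d}{n-d+1}\Big)L_\lambda(\mathbf w^*).
$$

For least squares with $n=d$ we recover the factor $d+1$ of volume sampling. With $n=2d-1$ the factor is $2$. For ridge regression the number of columns plays no role, so the result also applies to kernel ridge regression.

Our second result covers continuous input distributions, noisy responses and other measures of error. Let $(\Omega,\mu)$ be a standard Borel probability space. Let $\phi:\Omega\to\mathbb R^d$ be a feature map with finite, invertible $\mathbf\Sigma=\mathbb E_\mu[\phi\phi^\top]$. A response model specifies the law of $y$ given $x$, with $\mathbb E[y^2]<\infty$. In this setting $L(\mathbf w)=\mathbb E[(\phi(x)^\top\mathbf w-y)^2]$. We write $\|\mathbf v\|_{\mathbf M}^2=\mathbf v^\top\mathbf M\mathbf v$.

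**Theorem 2 (Random design).** *For every $n\ge d$ and $\mathbf M\succ\mathbf 0$ there are random pairs $(x_i,\mathbf b_i)\in\Omega\times\mathbb R^d$, $i\le n$, with the following property. For every response model, if the responses $y_i$ at the points $x_i$ are drawn conditionally independently, then $\widehat{\mathbf w}=\sum_i y_i\mathbf b_i$ satisfies*
$$
\mathbb E[\widehat{\mathbf w}]=\mathbf w^*\qquad\text{and}\qquad
\mathbb E\|\widehat{\mathbf w}-\mathbf w^*\|_{\mathbf M}^2\le\frac{\mathrm{tr}(\mathbf M\mathbf\Sigma^{-1})}{n-d+1}\,L(\mathbf w^*).
$$

Taking $\mathbf M=\mathbf\Sigma$ gives the loss bound of Theorem 1, and taking $\mathbf M=\mathbf I$ bounds the mean squared error. For noiseless responses, the theorem recovers any $f\in L^2(\mu)$ from $n$ point values, with expected squared error at most $\frac{n+1}{n-d+1}$ times its squared distance to a prescribed $d$-dimensional space.

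We next compare against all algorithms. Let $\epsilon^*(d,n)$ be the infimum of those $\epsilon$ for which every full column rank matrix with $d$ columns admits an algorithm that reads at most $n$ responses and achieves $\mathbb E[L(\widehat{\mathbf w})]\le(1+\epsilon)L(\mathbf w^*)$ for all $\mathbf y$. The algorithm may be adaptive, nonlinear and biased.

**Theorem 3 (Optimality).** *If $n=d$ or $d=1$, then $\epsilon^*(d,n)=\frac d{n-d+1}$. In general,*
$$
\epsilon^*(d,n)=(1-o(1))\,\frac{d}{n-d+1}\qquad\text{as }\ \frac{n-d}{\sqrt d}\to\infty.
$$
*Consequently, the number of responses needed for a $(1+\epsilon)$-approximation is $(1+o(1))(d+d/\epsilon)$ as $d+d/\epsilon\to\infty$.*

Thus requiring the estimator to be unbiased, linear and non-adaptive costs nothing to leading order. The design in Theorem 1 comes from a duality argument, but for least squares it can be approximated efficiently without losing exact unbiasedness.

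**Theorem 4 (Efficient construction).** *Let $\lambda=0$, $n\ge d$ and $\delta\in(0,1)$. An estimator as in Theorem 1, with $\frac d{n-d+1}$ replaced by $\frac{(1+\delta)d}{n-d+1}$, can be constructed and sampled using an expected $\mathrm{poly}(N,1/\delta)$ real arithmetic operations and eigendecompositions.*

Theorem 1 is proved in Section 4. Theorems 2, 3 and 4 are proved in Appendices C, D and E.

## 2 Related work

The closest results come from three lines of research.

**Unbiased regression.** Interpolation at $d$ determinantal points goes back to Ermakov and Zolotukhin (1960). Besides the papers discussed above, Dereziński, Clarkson, Mahoney and Warmuth (2019) studied unbiased estimation under the mean squared error for arbitrary responses. Their sample size also has a logarithmic overhead, which Theorem 2 removes. These methods solve a least squares problem on the sample, possibly with weights. Our estimator is in general not of that form.

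**Active regression and sampling recovery.** Chen and Price (2019) use $O(d/\epsilon)$ responses with a biased estimator and prove a lower bound of the same order. Dolbeault and Cohen (2022) obtain a constant factor in expectation from $O(d)$ points. One can debias such an estimator by adding a Monte Carlo estimate of the projection of its residual, a device used for example by Krieg (2019). That route gives the order $d+d/\epsilon$, but not the sharp constant or the behavior near $n=d$.

For small oversampling, Chkifa and Dolbeault (2024) obtain a factor of order $(1-\sqrt{d/n})^{-2}$. At $n=(1+\delta)d$ this is of order $\delta^{-2}$. Theorems 1 and 3 show that the optimal factor tends to $1+1/\delta$.

**Determinantal expectation formulas.** We take from Dereziński, Liang and Mahoney (2019) the exact description of the mean and error of a minimum norm interpolant under a determinantal design. The expected projection formula in Lemma 1 is a known discrete, fixed-size counterpart. Versions of it appear in Mutný, Dereziński and Krause (2020), Rodomanov and Kropotov (2020), and Belhadji, Bardenet and Chainais (2020).

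The counting inequality in Lemma 2 is the one that Guruswami and Sinop (2012) use for column subset selection, where the whole matrix is visible when the columns are chosen. Passing between priors and worst-case randomized guarantees is the classical minimax principle. Our contribution is to debias the interpolant and to combine these tools when the responses are unseen.

## 3 Over-parameterized surrogate designs

This section constructs an unbiased estimator whose error is small on average under a given prior on $\mathbf y$. We assume $n<N$, since otherwise we can read every response.

**Preliminaries.** We write $\mathbf A_{S,T}$ for the submatrix with rows $S$ and columns $T$, with $*$ denoting all indices. The $n$th elementary symmetric polynomial is $e_n$, and $\tau_{-i}$ is the vector $\tau$ without its $i$th entry. For a symmetric matrix $\mathbf\Gamma$ with eigenvalues $\tau$, we set $e_n(\mathbf\Gamma)=e_n(\tau)=\sum_{|S|=n}\det(\mathbf\Gamma_{S,S})$.

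**Definition 1.** For an $N\times N$ matrix $\mathbf\Gamma\succ\mathbf 0$, the *surrogate design* $S\sim\mathrm{Det}(\mathbf\Gamma,n)$ selects each $n$-subset of $[N]$ with probability $\det(\mathbf\Gamma_{S,S})/e_n(\mathbf\Gamma)$. Its *interpolation matrix* is
$$
\mathbf R_S=\mathbf\Gamma_{*,S}\,\mathbf\Gamma_{S,S}^{-1}\,\mathbf I_{S,*}.
$$

If $\mathbf\Gamma=\mathbf\Phi\mathbf\Phi^\top$, then $\mathbf R_S\mathbf y=\mathbf\Phi\,\mathbf\Phi_{S,*}^\dagger\mathbf y_S$. These are the predictions of the minimum norm interpolant of $\mathbf y_S$ in the model with feature matrix $\mathbf\Phi$. The next lemma gives its implicit regularization and the error that remains after this regularization is inverted.

**Lemma 1.** *Let $\mathbf\Gamma=\sum_i\tau_i\mathbf u_i\mathbf u_i^\top\succ\mathbf 0$ be an eigendecomposition, and let $S\sim\mathrm{Det}(\mathbf\Gamma,n)$. Then*
$$
\mathbf K:=\mathbb E[\mathbf R_S]=\sum_i\frac{\tau_i\,e_{n-1}(\tau_{-i})}{e_n(\tau)}\,\mathbf u_i\mathbf u_i^\top
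$$
*is invertible, and*
$$
\mathbf\Theta:=\mathbb E\big[(\mathbf K^{-1}\mathbf R_S-\mathbf I)\,\mathbf\Gamma\,(\mathbf K^{-1}\mathbf R_S-\mathbf I)^\top\big]=\sum_i\theta_i\mathbf u_i\mathbf u_i^\top,
\qquad \theta_i=\frac{e_n(\tau_{-i})}{e_{n-1}(\tau_{-i})}.
$$

The proof shows that $\mathbf\Theta=\mathbf\Gamma(\mathbf K^{-1}-\mathbf I)$. The random-size design of Dereziński, Liang and Mahoney indicates why this should be small. There the shrinkage has the ridge form $\mathbf\Gamma(\mathbf\Gamma+\lambda_n\mathbf I)^{-1}$, for which the same expression equals $\lambda_n\mathbf I$. After debiasing, the error is thus the same in every direction, however large the prior variance in that direction may be. For a fixed sample size we use the following bound.

**Lemma 2.** *Let $1\le m\le d\le n$ be integers. Suppose that $\mathbf 0\preceq\mathbf W\preceq\mathbf H\preceq\mathbf I$, with $\mathrm{tr}\,\mathbf W\le m$ and $\mathrm{tr}\,\mathbf H\le d$. Then*
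$$
\mathrm{tr}(\mathbf W\mathbf\Theta)\le\frac{m}{n-d+1}\,\mathrm{tr}\big((\mathbf I-\mathbf H)\mathbf\Gamma\big).
$$

Both lemmas are proved in Appendix A. When $\mathbf W=\mathbf H$ is the hat matrix of the regression and $\mathbf y$ has second moment $\mathbf\Gamma$, the two traces are the average excess loss and the average optimal loss. So Lemma 2 is an average-case version of Theorem 1.

## 4 Sparse unbiased random matrices

To remove the prior, we use a statement about arbitrary linear maps, which may be useful beyond regression.

**Definition 2.** An *$n$-sparse estimator* of a matrix $\mathbf A$ is a random matrix $\mathbf B$ that takes finitely many values, always has at most $n$ nonzero columns, and satisfies $\mathbb E[\mathbf B]=\mathbf A$. Its *risk matrix* is
$$
\mathrm{Risk}(\mathbf B)=\mathbb E\big[(\mathbf B-\mathbf A)^\top(\mathbf B-\mathbf A)\big].
$$

Computing $\mathbf B\mathbf y$ requires only $n$ entries of $\mathbf y$, and $\mathbb E\|\mathbf B\mathbf y-\mathbf A\mathbf y\|^2=\mathbf y^\top\mathrm{Risk}(\mathbf B)\,\mathbf y$.

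**Example 1.** For every $\mathbf\Gamma\succ\mathbf 0$, Lemma 1 shows that $\mathbf B_{\mathbf\Gamma}=\mathbf A\mathbf K^{-1}\mathbf R_S$ is an $n$-sparse estimator of $\mathbf A$, with
$$
\mathrm{tr}\big(\mathbf\Gamma\,\mathrm{Risk}(\mathbf B_{\mathbf\Gamma})\big)=\mathrm{tr}(\mathbf A^\top\mathbf A\,\mathbf\Theta).\tag{1}
$$

Each $\mathbf B_{\mathbf\Gamma}$ is unbiased for every response vector, whether or not the prior describes it. We can therefore mix estimators built for different priors. This leads to the following result, proved in Appendix B.

**Lemma 3.** *Let $1\le m\le d\le n$ be integers. Suppose that $\mathbf A^\top\mathbf A\preceq\mathbf H\preceq\mathbf I$, with $\|\mathbf A\|_F^2\le m$ and $\mathrm{tr}\,\mathbf H\le d$. Then $\mathbf A$ has an $n$-sparse estimator with*
$$
\mathrm{Risk}(\mathbf B)\preceq\frac{m}{n-d+1}\,(\mathbf I-\mathbf H).
$$

**Proof of Theorem 1.** Let $\mathbf A=\mathbf G^{-1/2}\mathbf X^\top$ and $\mathbf H=\mathbf A^\top\mathbf A$. Then $\mathbf H\preceq\mathbf I$ and $\mathrm{tr}\,\mathbf H=d_\lambda\le d$. Completing the square gives
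$$
\mathbf w^*=\mathbf G^{-1/2}\mathbf A\mathbf y,\qquad
L_\lambda(\mathbf w^*)=\mathbf y^\top(\mathbf I-\mathbf H)\mathbf y,\qquad
L_\lambda(\mathbf w)-L_\lambda(\mathbf w^*)=\|\mathbf w-\mathbf w^*\|_{\mathbf G}^2.
$$
Take $\mathbf B$ from Lemma 3 with $m=d$, and set $\widehat{\mathbf w}=\mathbf G^{-1/2}\mathbf B\mathbf y$. This estimator is unbiased, and its expected excess loss is
$$
\mathbf y^\top\mathrm{Risk}(\mathbf B)\,\mathbf y\le\frac d{n-d+1}\,L_\lambda(\mathbf w^*).\qquad\blacksquare
$$

## 5 Conclusions

We showed that $d-1+\lceil d/\epsilon\rceil$ responses suffice for an unbiased $(1+\epsilon)$-approximation to least squares, and that no method can use asymptotically fewer. The estimator is obtained from mixtures of debiased minimum norm interpolants in models with more parameters than observations.

Two questions remain. For $d\ge2$ and $1\le n-d=O(\sqrt d)$, we do not know whether the factor in Theorem 1 is optimal. It would also be useful to have an explicit design that attains it without solving an optimization problem.

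## A Proofs for Section 3

For any symmetric $\mathbf\Gamma=\sum_i\tau_i\mathbf u_i\mathbf u_i^\top$, we have
$$
\sum_{|S|=n}\mathbf I_{*,S}\,\mathrm{adj}(\mathbf\Gamma_{S,S})\,\mathbf I_{S,*}
=\nabla e_n(\mathbf\Gamma)=\sum_i e_{n-1}(\tau_{-i})\,\mathbf u_i\mathbf u_i^\top.\tag{2}
$$
The first equality follows by differentiating the principal minors. For diagonal $\mathbf\Gamma$, the second follows from the first. It holds in general because $e_n$ is invariant under orthogonal conjugation.

**Proof of Lemma 1.** Since $\det(\mathbf\Gamma_{S,S})\mathbf\Gamma_{S,S}^{-1}=\mathrm{adj}(\mathbf\Gamma_{S,S})$, identity (2) gives $\mathbf K=\mathbf\Gamma\,\nabla e_n(\mathbf\Gamma)/e_n(\mathbf\Gamma)$. This is the stated matrix. It is positive definite and commutes with $\mathbf\Gamma$.

Direct multiplication gives $\mathbf R_S\mathbf\Gamma\mathbf R_S^\top=\mathbf R_S\mathbf\Gamma$. Using $\mathbb E[\mathbf K^{-1}\mathbf R_S]=\mathbf I$, we obtain
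$$
\mathbf\Theta=\mathbf K^{-1}\,\mathbb E[\mathbf R_S\mathbf\Gamma]\,\mathbf K^{-1}-\mathbf\Gamma=\mathbf\Gamma(\mathbf K^{-1}-\mathbf I).
$$
The formula for $\theta_i$ follows from $e_n(\tau)=\tau_ie_{n-1}(\tau_{-i})+e_n(\tau_{-i})$. $\blacksquare$

**Proof of Lemma 2.** Let $J\subseteq[N]$ have size $d$, and let $i\in J$. Every $n$-subset of $[N]\setminus\{i\}$ has at least $n-d+1$ elements outside $J$. Its monomial therefore occurs at least $n-d+1$ times in the expansion of $e_{n-1}(\tau_{-i})\sum_{j\notin J}\tau_j$. Hence
$$
(n-d+1)\,\theta_i\le\sum_{j\notin J}\tau_j\qquad\text{for all }i\in J.\tag{3}
$$

Set $\alpha_i=\mathbf u_i^\top\mathbf W\mathbf u_i$ and $h_i=\mathbf u_i^\top\mathbf H\mathbf u_i$, so that $0\le\alpha_i\le h_i\le1$. We must show that
$$
(n-d+1)\sum_i\alpha_i\theta_i\le m\sum_j(1-h_j)\tau_j.\tag{4}
$$
Increasing $h$ or $\alpha$ only makes (4) stronger. So we may first increase $h$ until $\sum_ih_i=d$, and then increase $\alpha$ until $\sum_i\alpha_i=m$, while keeping $\alpha\le h\le1$. With $\beta=h-\alpha$, the constraints become
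$$
\alpha,\beta\ge0,\qquad \alpha_i+\beta_i\le1,\qquad\sum_i\alpha_i=m,\qquad\sum_i\beta_i=d-m.
$$
Their matrix is the incidence matrix of the bipartite graph $K_{2,N}$, so this polytope has integral vertices. At a vertex, $h$ is the indicator of a $d$-set $J$, and $\alpha$ is the indicator of an $m$-subset of $J$. There (4) follows by summing (3). Both sides of (4) are affine, so it holds on the whole polytope. $\blacksquare$

## B Proof of Lemma 3

If $n\ge N$, take $\mathbf B=\mathbf A$. Otherwise let $\rho=m/(n-d+1)$, and let $\mathcal Q$ be the set of symmetric matrices $\mathbf Q$ such that $\mathbf Q\succeq\mathrm{Risk}(\mathbf B)$ for some $n$-sparse estimator $\mathbf B$ of $\mathbf A$. This set is nonempty by Example 1. It is convex because mixing two estimators mixes their risk matrices.

We claim that $\mathbf Q_\delta=\rho(\mathbf I-\mathbf H)+\delta\mathbf I$ belongs to $\mathcal Q$ for every $\delta>0$. If not, there is a nonzero symmetric $\mathbf\Gamma$ with
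$$
\mathrm{tr}(\mathbf\Gamma\mathbf Q_\delta)\le\mathrm{tr}(\mathbf\Gamma\mathbf Q)\qquad\text{for all }\mathbf Q\in\mathcal Q.
$$
Since $\mathcal Q$ is closed under adding positive semidefinite matrices, $\mathbf\Gamma\succeq\mathbf 0$. Let $\mathbf\Gamma'=\mathbf\Gamma+\eta\mathbf I$ with $\eta>0$. By (1) and Lemma 2,
$$
\mathrm{tr}(\mathbf\Gamma\mathbf Q_\delta)
\le\mathrm{tr}\big(\mathbf\Gamma\,\mathrm{Risk}(\mathbf B_{\mathbf\Gamma'})\big)
\le\mathrm{tr}\big(\mathbf\Gamma'\,\mathrm{Risk}(\mathbf B_{\mathbf\Gamma'})\big)
\le\rho\,\mathrm{tr}\big((\mathbf I-\mathbf H)\mathbf\Gamma'\big).
$$
Letting $\eta\to0$ gives $\delta\,\mathrm{tr}\,\mathbf\Gamma\le0$, a contradiction.

It remains to let $\delta\to0$. Take an estimator with risk at most $\mathbf Q_\delta$, and assign to each of its values an $n$-set $S$ containing the nonzero columns. Replacing $\mathbf B$ by $\mathbb E[\mathbf B\mid S]$ preserves its mean and sparsity and does not increase its risk. The estimator is then described by probabilities $p_S$ and matrices $\mathbf B_S$, and $\sum_Sp_S\|\mathbf B_S\|_F^2$ stays bounded as $\delta\to0$.

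Pass to a subsequence along which all $p_S$ and $\sqrt{p_S}\,\mathbf B_S$ converge. If $p_S$ has a positive limit, then $\mathbf B_S$ converges. If $p_S\to0$, then $p_S\mathbf B_S\to\mathbf 0$, and dropping this term can only decrease the risk. The limit is thus an $n$-sparse estimator of $\mathbf A$ with risk at most $\rho(\mathbf I-\mathbf H)$. $\blacksquare$

## C Proof of Theorem 2

After a linear change of features and a rescaling of $\mathbf M$, we may assume $\mathbf\Sigma=\mathbf I$ and $\mathrm{tr}\,\mathbf M=1$. Append to $x$ an independent uniform coordinate that the features and responses ignore. The space is now atomless, so it is Borel isomorphic to $[0,1]$ with Lebesgue measure (Kechris, 1995, Theorem 17.41). We work on this interval. Put $\rho=1/(n-d+1)$ and $\mathbf c(f)=\int f\phi$.

**Discretization.** Split $[0,1]$ into $N$ equal intervals $I_j$ with midpoints $t_j$. Let $\mathbf U$ be the matrix with rows $\sqrt N\int_{I_j}\phi^\top$. Averaging over the intervals is a contraction in $L^2$, so $\mathbf U^\top\mathbf U\preceq\mathbf I$. Lemma 3 therefore applies with $\mathbf H=\mathbf U\mathbf U^\top$, $\mathbf A=\mathbf M^{1/2}\mathbf U^\top$ and $m=1$.

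For each nonzero column $j$ of the resulting $\mathbf B$, form the pair $(t_j,\ \mathbf M^{-1/2}\mathbf B\mathbf e_j/\sqrt N)$. Pad with zero weights to obtain $n$ pairs $(x_i,\mathbf b_i)$.

For continuous $f$, let $f_N$ be the step function equal to $f(t_j)$ on $I_j$. Applying Lemma 3 to the vector with entries $f(t_j)/\sqrt N$ gives
$$
\mathbb E\sum_if(x_i)\mathbf b_i=\mathbf c(f_N),\qquad
\mathbb E\Big\|\sum_if(x_i)\mathbf b_i-\mathbf c(f_N)\Big\|_{\mathbf M}^2\le\rho\big(\|f_N\|_{L^2}^2-\|\mathbf c(f_N)\|^2\big).\tag{5}
$$
The diagonal of the risk bound gives $\mathbb E\|\mathbf B\mathbf e_j\|^2\le\rho+\|\mathbf A\mathbf e_j\|^2$. Hence, for continuous $g\ge0$,
$$
\mathbb E\sum_i g(x_i)\|\mathbf b_i\|_{\mathbf M}^2\le\rho\int g_N+\frac{\|g\|_\infty}N.\tag{6}
$$

**Passing to the limit.** By (6) with $g=1$, the weights are bounded in $L^2$ uniformly in $N$. The laws of $(x_i,\mathbf b_i)_{i\le n}$ are therefore tight, and we take a weak subsequential limit. The means converge by uniform integrability, and the second moments are lower semicontinuous. So the limit satisfies (5) with $f$ in place of $f_N$, as well as
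$$
\mathbb E\sum_i g(x_i)\|\mathbf b_i\|_{\mathbf M}^2\le\rho\int g.\tag{7}
$$
Inequality (7) compares two finite Borel measures, so it extends to all Borel $g\ge0$. In particular, points with nonzero weight almost surely avoid any fixed null set. Taking $g=f^2$ shows that $f\mapsto\sum_if(x_i)\mathbf b_i$ is continuous in $L^2$. By density, the limiting form of (5) holds for every square integrable $f$.

**Adding noise.** Let $f(x)=\mathbb E[y\mid x]$ and $g(x)=\mathrm{Var}[y\mid x]$. Then
$$
\mathbf w^*=\mathbf c(f),\qquad L(\mathbf w^*)=\|f\|_{L^2}^2-\|\mathbf c(f)\|^2+\int g.
$$
Given the design, the variables $y_i-f(x_i)$ are independent and centered. Thus $\widehat{\mathbf w}$ is unbiased, and $\mathbb E\|\widehat{\mathbf w}-\mathbf w^*\|_{\mathbf M}^2$ is the sum of the second moments bounded in (5) and (7). This sum is at most $\rho L(\mathbf w^*)$. $\blacksquare$

## D Proof of Theorem 3

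The upper bound is Theorem 1. For the lower bound, we first reduce adaptive algorithms to fixed subsets. The trace of the inverse of a singular matrix is taken to be $+\infty$.

**Lemma 4.** *If $\mathbf U$ is an $N\times d$ matrix with orthonormal columns and $N>n$, then*
$$
\epsilon^*(d,n)\ge\frac{\min_{|S|=n}\mathrm{tr}\big((\mathbf U_{S,*}^\top\mathbf U_{S,*})^{-1}\big)-d}{N-d}.
$$

**Proof.** Let $\mathbf X=\mathbf U$ and $\mathbf y=\mathbf U\mathbf z+\boldsymbol\xi$, where $\mathbf z\sim\mathcal N(\mathbf 0,t\mathbf I)$ and $\boldsymbol\xi\sim\mathcal N(\mathbf 0,\mathbf I)$ are independent. Then $\mathbb E[L(\mathbf w^*)]=N-d$, and the excess loss is $\|\widehat{\mathbf w}-\mathbf U^\top\mathbf y\|^2$.

We may assume that the algorithm reads exactly $n$ distinct responses. Each choice depends only on its random seed and on earlier responses. So, given the seed and a transcript with index set $S$, the law of $\mathbf y$ is the usual Gaussian conditional law given $\mathbf y_S$. With $\mathbf V=\mathbf U_{S,*}^\top\mathbf U_{S,*}$, the conditional covariance of $\mathbf U^\top\mathbf y$ is
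$$
(\mathbf I-\mathbf V)(\mathbf V+t^{-1}\mathbf I)^{-1}(\mathbf I-\mathbf V)+(\mathbf I-\mathbf V).
$$
Its trace is a lower bound on the conditional excess loss. As $t\to\infty$, this trace increases to $\mathrm{tr}(\mathbf V^{-1})-d$. There are finitely many sets $S$, so the claim follows. $\blacksquare$

To apply Lemma 4, we need a matrix in which no subset is much better than a typical one. The following tail bound is strong enough for a union bound over all subsets.

**Lemma 5.** *Let $\mathbf Z$ be an $n\times d$ standard Gaussian matrix with $k=n-d\ge4$. For $\delta\in(0,1)$,*
$$
\Pr\Big\{\mathrm{tr}\big((\mathbf Z^\top\mathbf Z)^{-1}\big)\le(1-\delta)\frac d{k-1}\Big\}\le\exp\Big(-\frac{\delta^2d(k-3)^2}{4n}\Big).
$$

**Proof.** Let $s_1,\dots,s_d$ be the eigenvalues of $\mathbf Z^\top\mathbf Z$, and let $T_q=\sum_is_i^{-q}$. Each diagonal entry of $(\mathbf Z^\top\mathbf Z)^{-1}$ is distributed as $1/\chi^2_{k+1}$. Therefore
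$$
a:=\mathbb E[T_1]=\frac d{k-1},\qquad
\mathbb E[T_1^2+T_1]\le\frac{d^2}{(k-1)(k-3)}+a\le\frac{an}{k-3}.
$$
For $t>0$, let $\mathbb E_t$ denote expectation after tilting by $e^{-tT_1/2}$. The tilted eigenvalue density is proportional to
$$
\prod_{i<j}|s_i-s_j|\ \prod_i s_i^{(k-1)/2}e^{-s_i/2-t/(2s_i)}.
$$
It is locally Lipschitz and decays rapidly as any $s_i$ tends to $0$ or $\infty$. Integrating by parts against the vector fields $(1)_i$ and $(1/s_i)_i$ gives
$$
(k-1)\,\mathbb E_t[T_1]=d-t\,\mathbb E_t[T_2],\qquad
(k-2)\,\mathbb E_t[T_2]=\mathbb E_t[T_1^2+T_1]-t\,\mathbb E_t[T_3].
$$
The tilt is decreasing in $T_1$, so $\mathbb E_t[T_1^2+T_1]\le\mathbb E[T_1^2+T_1]$. It follows that
$$
\mathbb E_t[T_1]\ge a-tv,\qquad v=\frac{an}{(k-1)(k-3)^2}.
$$
Since $\frac{\mathrm d}{\mathrm dt}\log\mathbb E[e^{-tT_1/2}]=-\frac12\mathbb E_t[T_1]$, we get $\mathbb E[e^{-tT_1/2}]\le e^{-ta/2+t^2v/4}$. Markov's inequality with $t=\delta a/v$ bounds the probability by $e^{-\delta^2a^2/(4v)}$. Finally, $a^2/v=d(k-3)^2/n$. $\blacksquare$

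**Proof of Theorem 3.** We apply Lemma 4 to three matrices.

*The case $n=d$.* Take $N=d+1$, and let the columns of $\mathbf U$ span the complement of the all-ones vector. Deleting any row leaves a Gram matrix with eigenvalues $1,\dots,1,\frac1{d+1}$. Hence $\epsilon^*(d,d)\ge d$.

*Fixed $d$.* Let $\mathbf U$ consist of $N/d$ stacked copies of $\sqrt{d/N}\,\mathbf I$. Every $n$-row Gram matrix has trace $nd/N$, so its inverse has trace at least $Nd/n$. Letting $N\to\infty$ gives $\epsilon^*(d,n)\ge d/n$. This proves equality for $d=1$, and the asymptotic claim when $d$ is fixed.

*Growing $d$.* Suppose that $d\to\infty$ and $k/\sqrt d\to\infty$, where $k=n-d$. Then
$$
\frac{dk^2}{n^2}\ge\frac14\min\Big\{d,\frac{k^2}d\Big\}\to\infty.
$$
Fix $\delta\in(0,1)$ and an integer $C>4$. Let $\mathbf Z$ be a standard Gaussian matrix with $N=Cn$ rows and $d$ columns. There are at most $(eC)^n$ subsets of size $n$. By Lemma 5, with probability tending to one, all of them satisfy
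$$
\mathrm{tr}\big((\mathbf Z_{S,*}^\top\mathbf Z_{S,*})^{-1}\big)\ge(1-\delta)\frac d{k-1}.
$$
Also, $\sigma_{\min}(\mathbf Z)\ge\sqrt N-\sqrt d-\sqrt n$ with probability at least $1-e^{-n/2}$ (Davidson and Szarek, 2001). Fix a matrix with both properties and put $\mathbf U=\mathbf Z(\mathbf Z^\top\mathbf Z)^{-1/2}$. Each trace in Lemma 4 is at least $\sigma_{\min}(\mathbf Z)^2$ times the corresponding trace for $\mathbf Z$. Using $n\ge k+1$, we conclude that
$$
\epsilon^*(d,n)\ge\frac d{k+1}\Big((1-2/\sqrt C)^2(1-\delta)-\frac1C\Big).
$$
Now let $C\to\infty$ and $\delta\to0$. Every sequence of dimensions has a subsequence that is constant or tends to infinity, so the asymptotic claim holds in general.

*Number of responses.* Let $n_0=d+d/\epsilon\to\infty$. By Theorem 1, at most $n_0$ responses suffice. Suppose that $(1-2\eta)n_0$ suffice for some fixed $\eta>0$. At least $d$ are necessary, as $\mathbf X=\mathbf I$ shows, so $d\le(1-2\eta)n_0$. The larger budget $n=\lfloor(1-\eta)n_0\rfloor$ then also suffices, and
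$$
\eta n_0-1\le n-d\le(1-\eta)\,d/\epsilon.
$$
Thus $(n-d)/\sqrt d\to\infty$, and $\epsilon^*(d,n)\ge(1-o(1))\,\epsilon/(1-\eta)>\epsilon$ eventually. This is a contradiction. $\blacksquare$

## E Proof of Theorem 4

We may assume that $\mathbf X=\mathbf U$ has orthonormal columns, so $\mathbf w^*=\mathbf U^\top\mathbf y$. Volume sampling of $d$ rows gives an unbiased estimator $\mathbf w_0$ with $\mathbb E[L(\mathbf w_0)]\le(d+1)L(\mathbf w^*)$ (Dereziński and Warmuth, 2017). This settles $n=d$, so assume $d<n<N$. Put
$$
k=n-d,\qquad\rho=\frac d{k+1},\qquad\mathbf P=\mathbf I-\mathbf U\mathbf U^\top.
$$
We prove the bound $(1+12\delta)\rho$ for $\delta\le1/2$, which suffices after rescaling $\delta$.

**A design for each residual covariance.** Let $\mathbf C\succeq\mathbf 0$ have trace one and the same range as $\mathbf P$. Let $\mathbf Q=\mathbf C^\dagger$. Draw the set $T$ of *unread* rows, of size $q=N-n$, with probability $\det(\mathbf Q_{T,T})/e_q(\mathbf Q)$. This is the limit of Definition 1 as the prior variance on the range of $\mathbf U$ tends to infinity. It can be sampled in polynomial time (Kulesza and Taskar, 2012). Define
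$$
\mathbf J=\mathbf I_{*,T}\mathbf Q_{T,T}^{-1}\mathbf I_{T,*},\qquad\mathbf D=\mathbf U^\top\mathbf J\mathbf Q.
$$
The columns of $\mathbf U^\top-\mathbf D$ indexed by $T$ vanish, and $\mathbf D\mathbf U=\mathbf 0$.

By (2), $\mathbb E[\mathbf J]=\nabla e_q(\mathbf Q)/e_q(\mathbf Q)-\mathbf N$, where $\mathbf N$ collects the terms with singular $\mathbf Q_{T,T}$. Each such term is positive semidefinite with range in $\ker\mathbf Q$, so $\mathbf N\succeq\mathbf 0$ and $\mathbf N\mathbf Q=\mathbf 0$. Since $\nabla e_q(\mathbf Q)$ commutes with $\mathbf Q$ and $\mathbf Q\mathbf U=\mathbf 0$, we get $\mathbb E[\mathbf D]=\mathbf 0$. Using $\mathbf Q\mathbf C\mathbf Q=\mathbf Q$ and $\mathbf J\mathbf Q\mathbf J=\mathbf J$, we also get
$$
\mathbb E\,\mathrm{tr}(\mathbf D\mathbf C\mathbf D^\top)
=\mathbb E\,\mathrm{tr}(\mathbf U^\top\mathbf J\mathbf U)
\le d\,\frac{e_{q-1}(\mathbf Q)}{e_q(\mathbf Q)}
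=d\,\frac{e_{k+1}(\mathbf C)}{e_k(\mathbf C)}\le\rho.
$$

**Solving the game.** Set $\eta=\delta/N$ and $\beta=3\rho\sqrt N/\eta$. Restrict $\mathbf C$ by requiring $\mathbf C\succeq\frac\delta{N-d}\mathbf P$, and let $\mathbf\Lambda$ range over $d\times N$ matrices with $\|\mathbf\Lambda\|_F\le\beta$. Consider the payoff
$$
v(\mathbf D;\mathbf C,\mathbf\Lambda)=\mathrm{tr}(\mathbf D\mathbf C\mathbf D^\top)+\mathrm{tr}(\mathbf\Lambda^\top\mathbf D)
\ \ge\ \frac\delta N\|\mathbf D\|_F^2-\beta\|\mathbf D\|_F.
$$
Under the design above, it has mean at most $\rho$ and is always at least $-\beta^2N/(4\delta)$. Since $1/N\le\rho\le N$, Markov's inequality shows that an expected polynomial number of draws yields $\mathbf D$ with $v\le(1+\delta)\rho$. By the displayed inequality, any such $\mathbf D$ has polynomially bounded norm.

Run projected online gradient ascent on $(\mathbf C,\mathbf\Lambda)$, answering each iterate with such a matrix $\mathbf D_t$. For arbitrary linear payoffs, the average regret after $r$ rounds is at most the diameter of the domain times the gradient bound, divided by $\sqrt r$, up to a constant (Zinkevich, 2003). It is therefore at most $\delta\rho$ after polynomially many rounds.

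Let $\overline{\mathbf D}$ and $\overline{\mathbf R}$ be the averages of $\mathbf D_t$ and $\mathbf D_t^\top\mathbf D_t$. Maximizing the average payoff over $(\mathbf C,\mathbf\Lambda)$ gives
$$
(1-\delta)\,\|\overline{\mathbf R}\|+\beta\,\|\overline{\mathbf D}\|_F\le(1+2\delta)\rho.
$$
Hence $\overline{\mathbf R}\preceq(1+6\delta)\rho\,\mathbf P$. Moreover, $\mathbf F=\frac{1-\eta}\eta\overline{\mathbf D}$ satisfies $N\|\mathbf F\|_F^2\le1$ and $\mathbf F\mathbf U=\mathbf 0$.

**Removing the remaining bias.** The final estimator has two branches.

- With probability $1-\eta$, pick a uniformly random round $t$ and return $(\mathbf U^\top-\mathbf D_t)\mathbf y$.
- With probability $\eta$, draw $\mathbf w_0$ and an independent uniform index $j\in[N]$, and return $\mathbf w_0+N\,(\mathbf y-\mathbf U\mathbf w_0)_j\,\mathbf F\mathbf e_j$. This reads at most $d+1\le n$ responses.

The branches have means $\mathbf w^*-\overline{\mathbf D}\mathbf y$ and $\mathbf w^*+\mathbf F\mathbf y$, so their mixture is exactly unbiased. The expected excess loss of the first branch is at most $(1+6\delta)\rho L(\mathbf w^*)$. That of the second is at most
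$$
\big(2d+2N\|\mathbf F\|_F^2(d+1)\big)L(\mathbf w^*)\le6d\,L(\mathbf w^*).
$$
Since $6d\eta\le6\delta\rho$, the total expected excess loss is at most $(1+12\delta)\rho L(\mathbf w^*)$. $\blacksquare$
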